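# Exact Minimax Risk of Sparse Regression at Sample Size $s\log(p/s)$: Well-Conditioned Gaussian Designs with Known or Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $s$-sparse vector in $\mathbb R^p$ from $n$ noisy linear measurements. The rows of the design are Gaussian, and their covariance $\Sigma$ has eigenvalues in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$. The sparsity and the noise level are known. We let $s\to\infty$, $p/s\to\infty$ and $2s\log(p/s)/n\to\alpha\in(0,\infty)$. In this regime the squared error is comparable to the noise variance, and the sample covariance is not uniformly accurate on sparse vectors.

For every known $\Sigma$, we determine the minimax squared error up to $o(1)$. It solves a scalar equation that involves only principal submatrices of $\Sigma$ of bounded size.

Next we let $\Sigma$ be an unknown correlation matrix and allow $N=O(n)$ unlabeled rows. If $C_{\min}<1$ and $C_{\max}\ge2-C_{\min}$, the limiting minimax error is the value of an explicit optimization over $2\times2$ matrices. Finally, we show that a single estimator attains the known-covariance risk for all $\Sigma$ when $N/n\to\infty$. This is impossible when $N=O(n)$ and $C_{\min}<1<C_{\max}$. Our estimators use exhaustive search.

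## 1 Introduction

### 1.1 Background

We observe $n$ independent pairs $(y_i,x_i)$ with
$$y_i=\langle\theta^*,x_i\rangle+w_i,\qquad x_i\sim\mathsf N(0,\Sigma),\qquad w_i\sim\mathsf N(0,\sigma^2),$$
where $w_i$ is independent of $x_i$ and $\theta^*\in\mathbb R^p$ has at most $s$ nonzero entries. We may also observe $N\ge0$ further independent rows $x_i$ without responses.

Let $\mathcal W$ be the set of covariance matrices with spectrum in $[C_{\min},C_{\max}]$, and let $\mathcal W_1\subset\mathcal W$ consist of those with unit diagonal. For $\mathcal S\subseteq\mathcal W$, the minimax risk is
$$\mathsf M(\mathcal S)=\inf_{\hat\theta}\ \sup_{\Sigma\in\mathcal S}\ \sup_{\|\theta^*\|_0\le s}\ \sigma^{-2}\,\mathbb E\|\hat\theta-\theta^*\|^2 .$$

Javanmard and Montanari [JM18] proved a Gaussian limit for the debiased Lasso at nearly optimal sample size. As an application, they showed that thresholding this estimator gives squared error at most
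$$(2+o_P(1))\,\frac{\sigma^2\log(p/s)}n\sum_{i\in\operatorname{supp}\theta^*}(\Sigma^{-1})_{ii}.\tag{1}$$
For $\Sigma=I$ this is the minimax value [SC16]. The bound requires $n\gg s(\log p)^3$, an $\ell_\infty$ condition on inverses of submatrices of $\Sigma$, and knowledge of $\Sigma$. Its extension to an imperfectly known covariance was left open. We address the following question.

> *What is the best possible error when $n$ is only a constant multiple of $s\log(p/s)$, and how much of it is caused by not knowing $\Sigma$?*

Throughout the paper we assume
$$s\to\infty,\qquad p/s\to\infty,\qquad \frac{2s\log(p/s)}n\to\alpha\in(0,\infty).\tag{2}$$
Two effects that are negligible in (1) now appear at first order. The coefficients that escape detection act as extra noise and hide one another. Moreover, a perturbation of $\Sigma$ of constant norm, placed on the support of $\theta^*$, need not reveal that support.

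### 1.2 Main results

Theorem 3.2 gives the minimax risk for every known $\Sigma\in\mathcal W$, with no sparsity or decay assumption on $\Sigma$ or $\Sigma^{-1}$. The stationary case is the easiest to state.

**Theorem 1.1 (Known stationary covariance).** *Let $\Sigma$ be the $p\times p$ section of a fixed infinite Toeplitz matrix with spectrum in $[C_{\min},C_{\max}]$. Let $\phi_k$ be the infimum of the smallest eigenvalues of the $k\times k$ principal submatrices of that matrix. Under (2), $\mathsf M(\{\Sigma\})$ converges to the solution $R$ of*
$$\int_0^R\min_{k\ge1}\frac{k\phi_k}{1+r\phi_k}\,dr=\alpha .$$

For $\Sigma=I$ this gives $R=e^\alpha-1$. Our second result, Theorem 3.3, treats an unknown covariance.

**Theorem 1.2 (Unknown covariance).** *Assume (2), $C_{\min}<1$, $C_{\max}\ge2-C_{\min}$ and $1+N/n\to\gamma<\infty$. Then $\mathsf M(\mathcal W_1)$ converges to the maximum of $\|b\|^2$ subject to*
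$$2\log(1+b^{\mathsf T}Kb)-\log(1+\lambda_Kb_2^2)+\gamma\,(K_{22}-1-\log\lambda_K)\le\alpha .$$
*The maximum is over $b\in\mathbb R^2$ and symmetric $2\times2$ matrices $K$ with spectrum in $[C_{\min},C_{\max}]$, and $\lambda_K=K_{22}-K_{12}^2/K_{11}$.*

In the least favorable prior, $b_1$ is the norm of a signal placed on correlated pairs, and $b_2$ is the norm of a signal placed on single coordinates. The matrix $K$ is the covariance planted along these two hidden directions.

### 1.3 Examples and applications

**Correlated pairs.** Let $\Sigma$ be known and consist of $2\times2$ correlation blocks with off-diagonal entry $\varrho\in[0,1)$. Theorem 3.2 gives the limiting risk
$$R=\begin{cases}e^\alpha-1,&\varrho\le1/2,\\[3pt] (e^{\alpha/2}-1)/(1-\varrho),&\varrho>1/2,\ \ \alpha\le2\log(2\varrho),\\[3pt] e^\alpha/(4\varrho(1-\varrho))-1,&\varrho>1/2,\ \ \alpha>2\log(2\varrho).\end{cases}\tag{3}$$
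Correlations up to $1/2$ therefore cost nothing. In the third case, the hardest signals mix pairs and singletons.

**The price of an unknown covariance.** Under the assumptions of Theorem 1.2, suppose that $\alpha>2\log(2-2C_{\min})$. Then the risk over $\mathcal W_1$ is strictly larger than the risk of the hardest known matrix in $\mathcal W_1$ (Corollary 3.4).

**Semi-supervised learning.** Unlabeled rows were suggested in [JM18] as a substitute for knowledge of $\Sigma$. Theorem 3.5 determines how many are needed for estimation. Any $N\gg n$ suffices, even when $N\ll p$. If $C_{\min}<1<C_{\max}$, no fixed multiple of $n$ suffices.

### 1.4 Organization and scope

Section 2 discusses earlier work, and Section 3 gives the formal statements. Section 4 proves the lower bounds. Section 5 constructs one estimator, from which Sections 6 and 7 derive all the upper bounds. Three counting lemmas are proved in the appendices.

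Our estimators use $s$, $\sigma$, $C_{\min}$ and $C_{\max}$. We make no claim about polynomial-time methods, and we do not quantify the $o(1)$ terms.

## 2 Related work

The order of the minimax risk in sparse regression is well understood [RWY11, Ver12, BLT18]. Verzelen [Ver12] showed that it grows exponentially once $s\log(p/s)$ exceeds $n$. The exact constant was obtained for orthogonal designs in [DJHS92]. For $\Sigma=I$ and $n\gg s\log p$ it was obtained in probability by Su and Candès [SC16]. Guo, Ghosh, Weng and Maleki [GGWM24] proved it in expectation for $\Sigma=I$ and $n\gg s\log(p/s)$. These sharp results, like (1), correspond to $\alpha=0$.

Exact asymptotics under correlated designs are available for particular estimators, notably the Lasso and its debiased version [BZ22, CMW23]. They do not identify the minimax risk.

The closest work in regime (2) is that of Reeves, Xu and Zadik [RXZ19]. For $\Sigma=I$, binary signals and $s=o(\sqrt p)$, they found an all-or-nothing transition at $n=2s\log(p/s)/\log(1+\|\theta^*\|^2/\sigma^2)$, for large enough signal-to-noise ratio. This is the source of the value $e^\alpha-1$. Our Lemma 4.1 is a multi-group version of their impossibility result that allows a planted covariance. Its sectioned prior, and the exponential allocation of amplitudes, come from sparse superposition codes [JB14].

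Priors that tie the covariance to the signal have been used in lower bounds for confidence intervals [CG17, JM18] and for signal strength [VG18], and in computational lower bounds [KKMR24]. Those results concern rates. To our knowledge, the exact cost of an unknown covariance for estimating $\theta^*$ has not been published.

The upper bound also builds on known ideas.

- The graph of strong correlations, and the splitting of a support into its components, are due to Jin, Zhang and Zhang [JZZ14]. They studied variable selection with sparse Gram matrices.
- We control the weak correlations by combining Maurey's sampling argument with the container method [KW82, BMS15].
- We use an energy increment argument as in [FK99], and we refit on held-out data as in [WR09].

## 3 Main results: exact minimax risks

### 3.1 General notations

By scaling, we take $\sigma=1$. Put $L=\log(p/s)$ and $S=\operatorname{supp}\theta^*$. Under (2) we have $sL\asymp n$ and $s=o(n)$, so $e^{O(s)}=e^{o(n)}$.

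The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_\Sigma^2=v^{\mathsf T}\Sigma v$. The vector $v_A$ agrees with $v$ on $A$ and vanishes elsewhere. We write $\mathbb R^A$ for the vectors supported on $A$, and $\log_+=\max(\log,0)$. Relative entropy is $\mathrm{KL}$, and mutual information is $I(\cdot\,;\cdot)$. Constants $c,C$ may change from line to line.

### 3.2 Preliminaries

We use three standard facts. In the first two, $X$ has $m$ independent $\mathsf N(0,\Sigma)$ rows with $\Sigma\in\mathcal W$.

**(G1)** For $M\ge1$, with probability tending to one,
$$\max_{|T|\le Ms}\|(X^{\mathsf T}X/m-\Sigma)_{TT}\|\le C\big(\sqrt{Mn/m}+Mn/m\big).$$
This is the Gaussian singular value bound [Vsh12, Corollary 5.35] together with a union bound over $T$.

**(G2)** Let $m\asymp n$, and let $\kappa$ be the minimum of $\|Xv\|/\sqrt m$ over $2s$-sparse unit vectors. Then $\mathbb P(\kappa\le x)\le(Cx)^{m/2}$ for all $x>0$. Indeed, an $m\times k$ standard Gaussian matrix with $k\le m/2$ has least singular value below $x\sqrt m$ with probability at most $(2ex)^{m/2}$ [HMT11, Proposition 10.4], and there are $e^{O(n)}$ supports.

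**(G3)** For positive semidefinite matrices, let $d(A\|G)=\mathrm{KL}(\mathsf N(0,A)\|\mathsf N(0,G))$. This function is jointly lower semicontinuous. Let $\hat G$ be the empirical second moment of $m$ samples from $\mathsf N(0,G)$, in dimension at most four. Then
$$\mathbb P\big(d(\hat G\|G)\ge t\big)\le e^{-mt+o(m)},$$
uniformly in $G$ and in bounded $t$. This follows from Cramér's theorem, because the rate function of $\hat G$ is $d(\cdot\|G)$ and the law of $d(\hat G\|G)$ depends only on the rank of $G$.

### 3.3 Statement of main theorems

#### 3.3.1 Known covariance

**Definition 3.1.** A *packing* $\mathcal T$ is a nonempty family of disjoint subsets of $[p]$ with a common size $k$. Put
$$\lambda(\mathcal T)=\max_{T\in\mathcal T}\lambda_{\min}(\Sigma_{TT}),\qquad \chi(\mathcal T)=\frac{\log_+(|\mathcal T|/s)}{kL}.$$
Define $\psi_\Sigma$ on $[0,\infty)$, and the number $R(\Sigma)$, by
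$$\psi_\Sigma(r)=\max_{\mathcal T}\ \chi(\mathcal T)\Big(\frac1{\lambda(\mathcal T)}+r\Big),\qquad \int_0^{R(\Sigma)}\frac{dr}{\psi_\Sigma(r)}=\alpha .$$

We always have $\chi\le1/k$, and the packing by all singletons has $\chi=1$. Hence $\psi_\Sigma$ is 1-Lipschitz and lies between $r+1/C_{\max}$ and $r+1/C_{\min}$. In particular, $R(\Sigma)$ is bounded, and every maximizing packing satisfies
$$\chi\ge C_{\min}/C_{\max},\qquad k\le C_{\max}/C_{\min}.\tag{4}$$
It follows that, for $\Sigma,\tilde\Sigma\in\mathcal W$,
$$\max_{i,j}|\Sigma_{ij}-\tilde\Sigma_{ij}|\to0\quad\Longrightarrow\quad R(\Sigma)-R(\tilde\Sigma)\to0.\tag{5}$$

**Theorem 3.2 (Known covariance).** *Under (2), every sequence $\Sigma\in\mathcal W$ satisfies*
$$\mathsf M(\{\Sigma\})=R(\Sigma)+o(1).$$

Theorem 1.1 follows from this and (4), because a fixed finite set has order $p$ disjoint translates in $[p]$. For the pair design, $\psi_\Sigma(r)$ converges to the larger of $1+r$ and $\frac12(\frac1{1-\varrho}+r)$, which gives (3).

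#### 3.3.2 Unknown covariance

For $K$, $b$ and $\lambda_K$ as in Theorem 1.2, define the nonnegative quantities
$$F_1=\log\frac{1+b^{\mathsf T}Kb}{1+\lambda_Kb_2^2},\qquad F_2=\log(1+\lambda_Kb_2^2)+\gamma(K_{22}-1-\log\lambda_K).\tag{6}$$
Let
$$R_\gamma=\max\big\{\|b\|^2:\ C_{\min}I\preceq K\preceq C_{\max}I,\ \ 2F_1+F_2\le\alpha\big\}.\tag{7}$$
The feasible set is compact, since $F_1+F_2\ge\log(1+b^{\mathsf T}Kb)$.

**Theorem 3.3 (Unknown covariance).** *Assume (2), $C_{\min}<1$, $C_{\max}\ge2-C_{\min}$ and $1+N/n\to\gamma<\infty$. Then $\mathsf M(\mathcal W_1)\to R_\gamma$.*

**Corollary 3.4.** *If, in addition, $\alpha>2\log(2-2C_{\min})$, then $R_\gamma>\lim_n\sup_{\Sigma\in\mathcal W_1}\mathsf M(\{\Sigma\})$.*

**Theorem 3.5 (Adaptation to the covariance).** *Assume (2).*

*(a) If $N/n\to\infty$, there is an estimator that does not use $\Sigma$ and satisfies*
$$\sup_{\|\theta^*\|_0\le s}\mathbb E\|\hat\theta-\theta^*\|^2\le R(\Sigma)+o(1)\qquad\text{uniformly over }\Sigma\in\mathcal W.$$

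*(b) Suppose $1+N/n\to\gamma<\infty$ and $C_{\min}<1<C_{\max}$. For every estimator that does not use $\Sigma$, there is a sequence $\Sigma\in\mathcal W_1$ with $R(\Sigma)\to e^\alpha-1$ and*
$$\liminf_n\sup_{\|\theta^*\|_0\le s}\mathbb E\|\hat\theta-\theta^*\|^2\ \ge\max_{C_{\min}\le\lambda\le1}\frac{e^{\alpha-\gamma(\lambda-1-\log\lambda)}-1}{\lambda}\ >\ e^\alpha-1 .$$

## 4 Minimax lower bounds

### 4.1 A planted model

Assume $1+N/n\to\gamma<\infty$. Fix an integer $J$, a positive definite $K\in\mathbb R^{J\times J}$ and $b\in\mathbb R^J$. Let $\zeta\sim\mathsf N(0,K)$ and $\upsilon=b^{\mathsf T}\zeta+w$, where $w$ is an independent standard Gaussian. Define
$$F_j=\big[K_{jj}-1-\log\operatorname{Var}(\zeta_j\mid\upsilon,\zeta_{<j})\big]+(\gamma-1)\big[K_{jj}-1-\log\operatorname{Var}(\zeta_j\mid\zeta_{<j})\big].\tag{8}$$

Consider a design whose columns form $J$ groups. Group $j$ consists of $m_j$ *sections* of $q_j$ columns each, and $\sum_jm_j\le s$. A uniformly random $\omega$ picks one column in every section. Let $u_j$ be the normalized indicator of the columns picked in group $j$, and let $U=(u_1,\dots,u_J)$. Under $\mathsf P_\omega$ we observe $n+N$ independent rows $z$, together with responses for the first $n$, where
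$$z\sim\mathsf N\big(0,\ I+U(K-I)U^{\mathsf T}\big),\qquad y=z^{\mathsf T}Ub+w .$$
Further independent standard Gaussian columns may be appended.

Attach disjoint sets $T_i\subset[p]$ to the columns $i$ of the sections. The target $\theta_\omega$ is a sum, over the picked columns $i$, of vectors in $\mathbb R^{T_i}$ of squared norm $O(1/s)$.

**Lemma 4.1.** *Suppose that $2m_j\log(q_j)/n\to x_j>F_j$ for every $j$. Let the data have law $\mathsf P'_\omega$, where $\mathbb E_\omega\mathrm{KL}(\mathsf P'_\omega\|\mathsf P_\omega)=o(n)$. Then every estimator satisfies*
$$\mathbb E\|\hat\theta-\theta_\omega\|^2\ge\min_\omega\|\theta_\omega\|^2-o(1).$$

*Proof.* We first work under $\mathsf P_\omega$. Let $\mathsf Q$ be the law under which the design is standard Gaussian and the responses are $\mathsf N(0,1+b^{\mathsf T}Kb)$, independent of the design.

For a set $B$ of sections, let $t_j$ be the fraction of the sections of group $j$ that lie in $B$. Put $H(B)=\sum_jt_jm_j\log q_j$. Let $\Lambda_B$ be the likelihood ratio of $\mathsf P_\omega$ to $\mathsf Q$ based on the responses and on the columns picked in $B$.

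*Step 1: the size of $\Lambda_B$.* Expand $\mathbb E\log\Lambda_B$ by the chain rule, taking the responses first and then the groups in order. Since $\mathsf Q$ is a product law, convexity shows that conditioning on more variables can only increase each term. We may therefore condition the terms of group $j$ on all picked columns of the earlier groups.

Within a group, the picked columns are exchangeable, so the successive terms are nondecreasing. A fraction $t_j$ of the group thus contributes at most $t_j$ times the contribution of the whole group, which is $nF_j/2+o(n)$. Hence
$$\mathbb E\log\Lambda_B\le H(B)-\frac n2\sum_jt_j(x_j-F_j)+o(n).$$

Each row contributes to $\log\Lambda_B$ a constant plus a quadratic form in at most $J+1$ Gaussian variables. These are the normalized response and the normalized sums over the parts of $B$. Their covariance is $I+D(G-I)D$, where $G$ is a fixed positive definite matrix and $D$ is diagonal with entries in $[0,1]$. The forms therefore have bounded coefficients.

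Fix $\beta>0$. Bernstein's inequality and a union bound over at most $2^s$ sets give $c>0$ such that, with probability at least $1-e^{-cn}$,
$$\Lambda_B\le e^{H(B)-2cn}\qquad\text{whenever }|B|\ge\beta s.\tag{9}$$

*Step 2: posterior overlap.* Let $\omega'$ be drawn from the posterior. The posterior normalizing constant $Z=\mathbb E_\omega[d\mathsf P_\omega/d\mathsf Q]$ satisfies
$$\mathbb P(Z\le e^{-cn})=\mathbb E_{\mathsf Q}[Z;\,Z\le e^{-cn}]\le e^{-cn}.$$

Condition on $\omega$, the responses and the picked columns. The remaining columns are standard Gaussian. If a configuration agrees with $\omega$ exactly on $B$, its likelihood ratio therefore has conditional mean $\Lambda_B$. These configurations have total prior mass at most $e^{-H(B)}$. By (9),
$$\mathbb P(\omega\text{ and }\omega'\text{ agree in at least }\beta s\text{ sections})\le(2+2^s)e^{-cn}.\tag{10}$$

*Step 3: lists.* Fix $M$. Take any data-dependent list of at most $Ms$ columns, and let $\pi$ be the probability that it contains at least $\beta s$ picked columns. The list has at most $2^{Ms}$ subsets. By Cauchy–Schwarz, the left side of (10) is at least $2^{-Ms}\pi^2$. Thus $\pi\le e^{-cn/3}$ for large $n$.

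By data processing, the probability of the same event under $\mathsf P'_\omega$ is at most $(o(n)+\log2)/(cn/3)$, which tends to zero.

*Step 4: estimation.* List the $Ms$ columns with the largest $\|\hat\theta_{T_i}\|$. With probability tending to one, the listed sets carry $O(\beta)$ of $\|\theta_\omega\|^2$. The picked sets outside the list carry at most $\|\hat\theta\|^2/M$ of $\|\hat\theta\|^2$. Therefore
$$\langle\hat\theta,\theta_\omega\rangle\le\varepsilon\|\hat\theta\|,\qquad\varepsilon=C(\sqrt\beta+M^{-1/2}),$$
and so $\|\hat\theta-\theta_\omega\|^2\ge\|\theta_\omega\|^2-\varepsilon^2$. Let $\beta\to0$ and $M\to\infty$. ∎

### 4.2 The lower bound in Theorem 3.2

Unlabeled rows carry no information when $\Sigma$ is known, so take $N=0$.

*Choice of packings.* Fix $J$ and put $v_0=0$. For $j=1,\dots,J$, let $\mathcal T_j$ attain $\psi_\Sigma(v_{j-1})$, with parameters $k_j,\lambda_j,\chi_j$. Set
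$$x_j=\alpha\chi_j/J,\qquad v_j=v_{j-1}+(e^{x_j}-1)(v_{j-1}+1/\lambda_j).$$
Then $v_j-v_{j-1}\ge(\alpha/J)\psi_\Sigma(v_{j-1})$. Since $\psi_\Sigma$ is 1-Lipschitz, $\int_{v_{j-1}}^{v_j}dr/\psi_\Sigma\ge\log(1+\alpha/J)$. Summing over $j$ and solving the recursion gives
$$R(\Sigma)-O(1/J)\le v_J=\sum_j\frac{e^{x_j+\dots+x_J}-e^{x_{j+1}+\dots+x_J}}{\lambda_j}.\tag{11}$$
It suffices to treat subsequences along which all $k_j,\lambda_j,x_j$ converge. From now on these symbols denote the limits. By (4), $x_j>0$.

*Thinning.* Treat the members of the $J$ packings as distinct objects, even if a set is repeated. For $T\in\mathcal T_j$, let $a_T\in\mathbb R^T$ be a bottom eigenvector of $\Sigma_{TT}$, scaled so that $\|a_T\|_\Sigma=1$. Then $1/\lambda_j-o(1)\le\|a_T\|^2\le1/C_{\min}$. The matrix $\Gamma_{TT'}=a_T^{\mathsf T}\Sigma a_{T'}$ has norm at most $JC_{\max}/C_{\min}$.

Keep each member independently with probability $1/L$. Then discard a kept $T$ if it meets another kept member, or if
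$$\sum_{T'\ne T,\ T'\text{ kept}}\Gamma_{TT'}^2>L^{-1/2}.$$
By Markov's inequality, a kept member is discarded with probability $O(L^{-1/2})$. Hence some outcome retains at least $|\mathcal T_j|/(2L)$ members of every $\mathcal T_j$.

Arrange these members into $m_j=\lfloor s/(Jk_j)\rfloor$ sections of size $q_j=\lfloor|\mathcal T_j|/(2Lm_j)\rfloor$, and drop the rest. Then $2m_j\log(q_j)/n\to x_j$. Let $A$ have the remaining $a_T$ as its columns, and now write $\Gamma=A^{\mathsf T}\Sigma A$.

*The prior.* Take $K=I$, fix $\epsilon>0$, and define $b$ by
$$1+\sum_{i\ge j}b_i^2=\exp\Big((1-\epsilon)\sum_{i\ge j}x_i\Big),\qquad j=1,\dots,J.$$
Then (8) gives $F_j=(1-\epsilon)x_j$. Put $\mu=Ub$ and $\theta_\omega=A\mu$. This vector is $s$-sparse, and $\|\theta_\omega\|^2\ge\sum_jb_j^2/\lambda_j-o(1)$.

The variables $z=\Gamma^{-1/2}A^{\mathsf T}x\sim\mathsf N(0,I)$ and $y=z^{\mathsf T}\Gamma^{1/2}\mu+w$ are sufficient for $\omega$. Their law $\mathsf P'_\omega$ satisfies
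$$\mathrm{KL}(\mathsf P'_\omega\|\mathsf P_\omega)=\frac n2\|(\Gamma^{1/2}-I)\mu\|^2\le\frac n2\|(\Gamma-I)\mu\|^2 .$$
We have $\|\mathbb E\mu\|^2=\sum_jb_j^2/q_j\to0$ and $\operatorname{Cov}(\mu)\preceq\operatorname{diag}(\mathbb E\mu_T^2)$. Therefore
$$\mathbb E\|(\Gamma-I)\mu\|^2\le o(1)+L^{-1/2}\|b\|^2\to0 .$$
Lemma 4.1 applies. Letting $\epsilon\to0$ and then $J\to\infty$ in (11) proves $\mathsf M(\{\Sigma\})\ge R(\Sigma)-o(1)$. ∎

### 4.3 The lower bounds in Theorems 3.3 and 3.5(b)

Let $(K,b)$ be feasible in (7), with $b\ne0$.

*Reduction to $K_{11}\le1$.* Suppose that $K_{11}>1$. Put $g(x)=x-1-\log x$ and $\lambda'=\min(1,b^{\mathsf T}Kb/\|b\|^2)$. Projecting on $b$ gives
$$K_{22}-1-\log\lambda_K=2d\big(K\,\|\operatorname{diag}(K_{11},1)\big)\ge g\Big(\frac{b^{\mathsf T}Kb}{K_{11}b_1^2+b_2^2}\Big)\ge g(\lambda').$$
So the matrix $\operatorname{diag}(1,\lambda')$ and the vector $(0,\|b\|)$ are feasible and have the same objective value. We may therefore assume $K_{11}\le1$.

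Shrinking $b$ strictly decreases $2F_1+F_2$. Shrink $b$ slightly, and then move $K$ slightly towards $I$. At an arbitrarily small loss, we obtain $2F_1+F_2<\alpha$, with the spectrum of $K$ inside $(C_{\min},C_{\max})$. Choose $x_j>F_j$ with $2x_1+x_2<\alpha$, and put
$$m_j=\lfloor sx_j/\alpha\rfloor,\qquad q_j=\lfloor p/(4m_j)\rfloor .$$

*The prior.* Let $\Sigma_0$ have unit diagonal, $\lfloor p/4\rfloor$ disjoint pairs with correlation $1-K_{11}$, and no other correlations. Its eigenvalues are $K_{11}$, $1$ and $2-K_{11}$. They lie in $(C_{\min},C_{\max})$ because $C_{\max}\ge2-C_{\min}$.

Form the sections of group 1 from the vectors $(e_i-e_{i'})/\sqrt2$ associated with the pairs. Form those of group 2 from the unpaired basis vectors. Let $\bar u_j$ be the normalized sum of the picked vectors of group $j$, and put $\bar U=(\bar u_1,\bar u_2)$. With $D=\operatorname{diag}(K_{11},1)$, define
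$$\Sigma_\omega=\Sigma_0+\bar U(K-D)\bar U^{\mathsf T},\qquad\theta_\omega=\bar Ub .$$
Then $\|\theta_\omega\|_0\le2m_1+m_2\le s$ and $\|\theta_\omega\|=\|b\|$. The matrix $\Sigma_\omega$ acts as $K$ on the range of $\bar U$ and as $\Sigma_0$ on its orthogonal complement.

After whitening by $\Sigma_0^{-1/2}$, this is the model of Section 4.1 with parameters $D^{-1/2}KD^{-1/2}$ and $D^{1/2}b$. For these parameters, (8) equals (6).

It remains to restore the unit diagonal. Subtract $(K_{22}-1)/m_2$ from the diagonal entries of $\Sigma_\omega$ at the picked unpaired coordinates. This change has operator norm $O(1/s)$ and squared Frobenius norm $O(1/s)$. The new matrix lies in $\mathcal W_1$ for large $n$, and the relative entropy between the two data laws is $O(n/s)=o(n)$. Lemma 4.1 now gives $\liminf\mathsf M(\mathcal W_1)\ge R_\gamma$.

For Theorem 3.5(b), use $K=\operatorname{diag}(1,\lambda)$ and $b_1=0$. Then $\Sigma_0=I$, so only $C_{\min}<1<C_{\max}$ is needed. The constraint becomes $\log(1+\lambda b_2^2)+\gamma g(\lambda)\le\alpha$, which gives the stated maximum. The off-diagonal entries of the planted matrices tend to zero, so $R(\Sigma)\to e^\alpha-1$ by (5). The last inequality is strict because the maximized function has derivative $1-e^\alpha<0$ at $\lambda=1$. ∎

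## 5 A common estimator for the upper bounds

### 5.1 Outline of the proof

The estimator first selects a candidate $(\tilde\theta,\tilde\Sigma)$ under which the data pass a large collection of goodness-of-fit tests. It then refits on a small held-out sample, using only supports that have a short description in terms of the candidate.

The part of $\theta^*$ that is still missed has almost no mass on such supports. We show that it splits into small blocks which, under the candidate, are nearly independent of each other and of the residual. Under the true law, these blocks are correlated with the residual. The tests bound this discrepancy by the cost of describing the blocks.

To define this cost, fix $\tilde\Sigma$ and $T\subset[p]$, and let $\lambda_T=\lambda_{\min}(\tilde\Sigma_{TT})$. Let $\nu(T)$ be the largest number of disjoint sets $T'$ with $|T'|=|T|$ and $\lambda_{T'}\le\lambda_T$. Put $\ell(T)=\log_+(\nu(T)/s)$. By Definition 3.1,
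$$\ell(T)\le L,\qquad \ell(T)\,(r+1/\lambda_T)\le|T|\,L\,\psi_{\tilde\Sigma}(r).\tag{12}$$
For a union $B$ of specified disjoint sets, $\ell(B)$ denotes the sum of their costs.

**Proposition 5.1.** *Assume (2) and $1+N/n\to\gamma<\infty$. Let $\mathcal S\subseteq\mathcal W$ and $M_n\to\infty$. There is an estimator whose error $h=\theta^*-\hat\theta$ has a bounded fourth moment under every $\Sigma\in\mathcal W$.*

*If $\Sigma\in\mathcal S$, then on an event of probability $1-o(1)$ we have $\|h\|=O(1)$, and there exist:*

- *a matrix $\tilde\Sigma\in\mathcal S$ and a vector $\tilde\theta$ with $\|\tilde\theta-\hat\theta\|=O(1)$;*
- *a set $W$ containing the supports of $\tilde\theta$ and $\hat\theta$, with $|W\cup S|\le M_ns$;*
- *disjoint sets $T\subseteq S\setminus W$, called blocks, with union $\bar B$.*

*They have the following properties.*

*(a) $\|h-h_W-h_{\bar B}\|=o(1)$.*

*(b) $h_W^{\mathsf T}\Sigma h=o(1)$.*

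*(c) For all unions of blocks $B,B'$ and all $u\in\mathbb R^W$,*
$$h_B^{\mathsf T}\tilde\Sigma u=o(1)\|u\|,\qquad h_B^{\mathsf T}\tilde\Sigma h_{B'}=\sum_{T\subseteq B\cap B'}\|h_T\|_{\tilde\Sigma}^2+o(1).$$

*(d) Let $B_1,B_2$ be disjoint unions of blocks. For a new observation $(y,x)$, put*
$$(r,Z_W,Z_1,Z_2)=(y-x^{\mathsf T}\hat\theta,\ x^{\mathsf T}h_W,\ x^{\mathsf T}h_{B_1},\ x^{\mathsf T}h_{B_2}).$$
*Consider any sequence of parameters, outcomes in the event, and sets $B_1,B_2$. Suppose the laws of this vector under $(\theta^*,\Sigma)$ and under $(\tilde\theta,\tilde\Sigma)$ converge to $\mathsf P$ and $\mathsf Q$. Then*
$$\mathrm{KL}(\mathsf P\|\mathsf Q)+(\gamma-1)\,\mathrm{KL}(\mathsf P_{Z_W,Z_1,Z_2}\|\mathsf Q_{Z_W,Z_1,Z_2})\le\liminf\frac{\ell(B_1)+\ell(B_2)}n .$$

*All bounds are uniform in $\mathcal S$, $\Sigma$, $\theta^*$ and the outcome in the event.*

### 5.2 Technical steps

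Given $\tilde\Sigma\in\mathcal W$ and $\eta>0$, join $i\ne j$ by an edge when $|\tilde\Sigma_{ij}|>\eta$. This graph has degree at most $\Delta=C_{\max}^2/\eta^2$. Let $\partial W$ be the set of neighbors of $W$. Let $\tilde\Sigma^{\rm w}$ keep the off-diagonal entries of absolute value at most $\eta$, and set all other entries to zero.

Given also $M$, $\delta$ and $k_0$, let $\mathcal C$ be the family of sets $A$ with $|A|\le s$ that satisfy at least one of two conditions.

1. Every component of the graph induced on $A$ has more than $k_0$ vertices.
2. Some $Ms$-sparse $u$ with $\|u\|\le1$ has $|(\tilde\Sigma^{\rm w}u)_i|\ge\delta/\sqrt s$ for all $i\in A$.

The first lemma says that weak correlations can accumulate only on few sets.

**Lemma 5.2.** *For all $M\ge1$ and $\delta,\epsilon>0$, there are constants $k_0$ and $\eta\le\delta/k_0$ such that $\log|\mathcal C|\le\epsilon n$ for all large $n$ and all $\tilde\Sigma\in\mathcal W$.*

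The second lemma permits a union bound weighted by $\ell$.

**Lemma 5.3.** *Fix $\delta,\eta,k_0$. Then $\sum_Be^{-(1+\delta)\ell(B)}\le e^{O(s)}$, where the sum runs over all collections of disjoint connected sets of size at most $k_0$.*

Write $u^W$ for the projection of $u$ on $\mathbb R^W$ in the norm $\|\cdot\|_\Sigma$. The third lemma prevents overfitting when $W$ depends on the data.

**Lemma 5.4.** *Fix $M,C_0,\zeta>0$. Let $\Sigma\in\mathcal W$ and $\|u\|\le C_0$. There is a set of $e^{O(s)}$ vectors such that, for every $|W|\le Ms$, one of them lies in $\mathbb R^W$ and within distance $\zeta$ of $u^W$.*

### 5.3 Proof of Proposition 5.1

Fix a small $\delta>0$. We prove the statements with errors $O(\delta)$, where the implied constants do not depend on $\delta$, and let $\delta\to0$ at the end. Put
$$J=\lceil\delta^{-5}\rceil,\qquad M=J+2,\qquad\zeta=\delta^4 .$$
Take $k_0$ and $\eta$ from Lemma 5.2, with $\epsilon$ sufficiently small in terms of $\delta$. Let $C_0$ be a large constant depending only on $\alpha$, $C_{\min}$ and $C_{\max}$.

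Hold out $n_2=\lceil\delta n\rceil$ labeled rows. The other $n_1=n-n_2$ labeled rows form the main sample. If $\gamma=1$, discard the unlabeled rows.

**Step 1: the tests.** A *candidate* is a pair $(\tilde\theta,\tilde\Sigma)$ with $\|\tilde\theta\|_0\le s$ and $\tilde\Sigma\in\mathcal S$. Its graph, its family $\mathcal C$ and its costs $\ell$ are computed from $\tilde\Sigma$.

Call a set $A$ *admissible for $W$* if $A\in\mathcal C$, or if $A\subseteq\partial W$ and $|A|\le s$. Define the increasing families
$$\mathcal F_0=\{\operatorname{supp}\tilde\theta\},\qquad\mathcal F_{j+1}=\{W\cup A:\ W\in\mathcal F_j,\ A\text{ admissible for }W\}.$$
Members of $\mathcal F_J$ have size at most $(J+1)s$, and $\log|\mathcal F_J|\le J\epsilon n+O(s)$.

There is one test for each choice of:

- a set $W\in\mathcal F_J$;
- a collection of disjoint connected sets of size at most $k_0$, whose union $B$ has size at most $s$;
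- vectors $v_0,\dots,v_3$ in a fixed $\zeta$-net, of size $e^{O(s)}$, of the ball of radius $C_0$ in $\mathbb R^{W\cup B}$.

Let $G$ be the covariance, under the candidate, of
$$(y-x^{\mathsf T}\tilde\theta+x^{\mathsf T}v_0,\ x^{\mathsf T}v_1,\ x^{\mathsf T}v_2,\ x^{\mathsf T}v_3).$$
Let $\hat G$ be the empirical second moment of this vector on the main sample. Let $G'$ and $\hat G'$ be the corresponding matrices for the last three coordinates and the unlabeled sample. The test requires
$$n_1\,d(\hat G\|G)+N\,d(\hat G'\|G')\le(1+\delta)\ell(B)+\delta n.\tag{13}$$

A candidate is *accepted* if it passes all its tests and its residual sum of squares on the main sample is at most $2n_1$. By (G3), independence of the two samples and Lemma 5.3, a candidate is rejected under its own law with probability at most
$$|\mathcal F_J|\,e^{-\delta n+o(n)}+o(1)=o(1).$$

Enumerate a countable dense set of candidates, and select the first accepted one. Some candidate in this set has a data law within total variation $1/n$ of the truth. The selection therefore succeeds with probability $1-o(1)$.

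By (G2) and the bound on the residual sum of squares, the selected candidate satisfies $\|\tilde\theta-\theta^*\|\le C$ with probability $1-o(1)$. Here $C$ does not depend on $\delta$ or $C_0$.

**Step 2: the refit.** For $W\in\mathcal F_J$, regress $y$ on the columns in $W$ using the held-out sample. Let $\hat\theta^W$ be the coefficient vector and $\hat\rho(W)$ the mean squared residual.

Given the candidate, this is a correctly specified Gaussian regression with $o(n)$ covariates. Its coefficient vector is $\theta^W=(\theta^*)^W$, and its noise variance is
$$\rho(W)=1+\|\theta^*-\theta^W\|_\Sigma^2\le1+\|\theta^*-\tilde\theta\|_\Sigma^2\le C .$$
Chi-squared and singular value bounds show that
$$\|\hat\theta^W-\theta^W\|\le\zeta,\qquad|\hat\rho(W)-\rho(W)|\le\zeta,\tag{14}$$
except with probability $e^{-c(\delta)n}$. For small enough $\epsilon$, (14) holds for all $W\in\mathcal F_J$ with probability $1-o(1)$.

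Choose $\hat\jmath\le J$ and $\hat W\in\mathcal F_{\hat\jmath}$ to minimize $\hat\rho(W)+\delta^4j$. Set $\hat\theta=\hat\theta^{\hat W}$. Comparison with $j=0$ gives $\hat\jmath\le C\delta^{-4}$. If $C_0$ is large enough, then $\|h\|$, $\|\tilde\theta-\hat\theta\|$ and $\|\tilde\theta-\theta^*\|$ are all at most $C_0$.

To control moments, let $\theta^0$ be the $s$-sparse least squares estimator on all labeled rows. It satisfies $\|\theta^0-\theta^*\|\le2\|w\|/(\kappa\sqrt n)$. By (G2), this has a bounded fourth moment and is bounded by a constant with probability $1-o(1)$.

Replace $\hat\theta$ by $\theta^0$ if no candidate is accepted, or if $\|\hat\theta-\theta^0\|$ exceeds a large constant. This gives the moment bound for every $\Sigma\in\mathcal W$. When $\Sigma\in\mathcal S$, the replacement occurs with probability $o(1)$.

**Step 3: proof of (a) and (b).** Start from $W=\hat W$. As long as some admissible $A\subseteq S\setminus W$ has $\|h_A\|\ge\delta$, add it to $W$. This stops after at most $C_0^2/\delta^2$ additions, so the final $W$ belongs to $\mathcal F_J$. At that point,
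$$\|h_A\|<\delta\qquad\text{for every admissible }A\subseteq S\setminus W.\tag{15}$$

The blocks are the components of $S\setminus W$ with at most $k_0$ vertices. The union of the other components belongs to $\mathcal C$, so (15) gives (a).

By Pythagoras, (14) and the choice of $\hat W$,
$$\|\theta^W-\theta^{\hat W}\|_\Sigma^2=\rho(\hat W)-\rho(W)\le C_0^2\delta^2+2\zeta .$$
Thus $h$ is within $O(\delta)$ of $\theta^*-\theta^W$, which is $\Sigma$-orthogonal to $\mathbb R^W$. This gives (b).

**Step 4: proof of (c).** Let $B\subseteq\bar B$, and let $u\neq0$ be $Ms$-sparse. The indices $i\in B$ with $|(\tilde\Sigma^{\rm w}u)_i|\ge\delta\|u\|/\sqrt s$ form a member of $\mathcal C$. Use (15) on these indices, and $\|h_B\|_1\le\sqrt s\,\|h\|$ on the others. This gives
$$|h_B^{\mathsf T}\tilde\Sigma^{\rm w}u|\le\delta\,\|(\tilde\Sigma^{\rm w}u)_B\|+C_0\delta\|u\|.\tag{16}$$

If $u\in\mathbb R^W$, then $\tilde\Sigma u$ and $\tilde\Sigma^{\rm w}u$ agree on $B\setminus\partial W$. Apply (16) to $B\setminus\partial W$ and (15) to $B\cap\partial W$. This proves the first statement in (c).

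For the second, let $\Xi$ be $\tilde\Sigma_{\bar B\bar B}$ minus its block-diagonal part. Then $\|\Xi\|\le C_{\max}$. No edge joins two different blocks, so
$$\|\tilde\Sigma^{\rm w}_{\bar B\bar B}-\Xi\|\le k_0\eta\le\delta .$$
Inequality (16) with $u=h_{B'}$ now gives $h_B^{\mathsf T}\Xi h_{B'}=O(\delta)$, as required.

**Step 5: proof of (d).** Apply (13) with the final $W$ and with $B=B_1\cup B_2$. Choose $v_0,\dots,v_3$ within distance $\zeta$ of
$$\tilde\theta-\hat\theta,\qquad h_W,\qquad h_{B_1},\qquad h_{B_2}.$$
Then $G$ is within $O(\zeta)$ of the covariance of $(r,Z_W,Z_1,Z_2)$ under the candidate. We claim that $\hat G$ and $\hat G'$ are within $O(\delta)$ of the corresponding *true* covariances, even though these vectors depend on the data.

Put $u=\theta^*_{S\setminus\hat W}$. This vector has at most $2^s$ possible values, and $\|u\|\le\|\theta^*-\tilde\theta\|\le C_0$. Moreover, $\theta^*-\theta^{\hat W}=u-u^{\hat W}$. By Lemma 5.4 and (14), $h$ is within $2\zeta$ of a vector in $\mathbb R^{\hat W\cup S}$ that belongs to a deterministic family of size $e^{O(s)}$. In addition,
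$$r=w+x^{\mathsf T}h,\qquad h_W=h-\theta^*_{S\setminus W},\qquad h_{B_i}=\theta^*_{B_i}.$$

The four tested linear forms in $(w,x)$ are therefore close to one of $e^{O(s)}$ deterministic quadruples with bounded coefficients. The differences are given by $Ms$-sparse vectors of norm at most $3\zeta$.

By Bernstein's inequality, the empirical second moments of all these quadruples converge uniformly in probability to their true values. By (G1), the differences change the empirical moments by $O(\sqrt M\zeta)=O(\delta)$. This proves the claim, simultaneously for all $B_1,B_2$.

Finally, let $\delta=\delta_n\to0$ so slowly that all failure probabilities still tend to zero and $M\le M_n$. Dividing (13) by $n$ and using the lower semicontinuity of $d$ gives (d). ∎

## 6 Proof of Theorems 3.2 and 3.5(a) (known or estimated covariance)

It remains to prove the upper bounds. For Theorem 3.2, take $\mathcal S=\{\Sigma\}$ and any $M_n\to\infty$.

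For Theorem 3.5(a), let $\hat\Sigma$ be the empirical covariance of the unlabeled rows, put $M_n=\sqrt{N/n}$, and take
$$\mathcal S=\Big\{\tilde\Sigma\in\mathcal W:\ \max_{|T|\le M_ns}\|(\tilde\Sigma-\hat\Sigma)_{TT}\|<(n/N)^{1/5}\Big\}.$$
By (G1), $\Sigma\in\mathcal S$ with probability $1-o(1)$. We condition on the unlabeled rows.

In both cases, apply Proposition 5.1 to the labeled rows alone, so that $\gamma=1$. On its event, $\tilde\Sigma-\Sigma$ has norm $o(1)$ on every set of size at most $M_ns$. By the moment bound and (5), it suffices to show that $\|h\|^2\le R(\tilde\Sigma)+o(1)$ on this event.

Properties (a), (b) and (c) give
$$\|h_W\|_\Sigma^2=h_W^{\mathsf T}\Sigma h-h_W^{\mathsf T}\tilde\Sigma h_{\bar B}+o(1)=o(1).$$
For a union of blocks $B$, put $E_B=\sum_{T\subseteq B}\|h_T\|_{\tilde\Sigma}^2$, and let $E=E_{\bar B}$. Then
$$\|h\|^2\le\sum_TE_T/\lambda_T+o(1).\tag{17}$$

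Use (d) with $B_1=B$ and $B_2=\emptyset$. Under the true law, up to $o(1)$,
$$\operatorname{Var}r=1+E,\qquad\operatorname{Var}Z_1=\operatorname{Cov}(r,Z_1)=E_B .$$
Under the candidate, $r=w+x^{\mathsf T}(\tilde\theta-\hat\theta)$, so $r$ and $Z_1$ are independent in the limit by (c). The relative entropy to a product law is at least the mutual information. Passing to convergent subsequences, we obtain, uniformly in $B$,
$$\log\frac{1+E}{1+E-E_B}\le\frac{2\ell(B)}n+o(1).\tag{18}$$

Order the blocks as $T_1,\dots,T_m$, so that the numbers $\lambda_j=\lambda_{T_j}$ are nondecreasing. Put $x_j=\frac2n\sum_{i\le j}\ell(T_i)$ and $x=x_m\le\alpha+o(1)$. Inequality (18) for $\bar B$ gives $1+E\le e^x+o(1)$. Applied to the first $j$ blocks, it then gives
$$E_{T_1}+\dots+E_{T_j}\le e^x-e^{x-x_j}+o(1).$$
The weights $1/\lambda_j$ are bounded and nonincreasing. Summation by parts in (17) therefore yields
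$$\|h\|^2\le\sum_j\frac{e^{x-x_{j-1}}-e^{x-x_j}}{\lambda_j}+o(1)=v(x)+o(1).$$
Here $v$ solves $v(0)=0$ and $v'=v+1/\lambda_j$ on $[x_{j-1},x_j]$. By (12),
$$\int_0^{v(x)}\frac{dt}{\psi_{\tilde\Sigma}(t)}=\sum_j\int_{x_{j-1}}^{x_j}\frac{v(t)+1/\lambda_j}{\psi_{\tilde\Sigma}(v(t))}\,dt\le\sum_j\frac{2|T_j|L}n\le\alpha+o(1).$$
Hence $v(x)\le R(\tilde\Sigma)+o(1)$. ∎

## 7 Proof of Theorem 3.3 (unknown covariance)

### 7.1 The upper bound

Apply Proposition 5.1 with $\mathcal S=\mathcal W_1$. By the moment bound, it suffices to show that $\limsup\|h\|^2\le R_\gamma$ along every sequence of parameters and outcomes in its event.

Let $B_1$ be the union of the blocks with at least two elements, and let $B_2$ be the union of the singletons. Pass to a subsequence along which the laws in (d) converge and
$$2\ell(B_j)/n\to x_j,\qquad\|h_{W\cup B_1}\|\to b_1,\qquad\|h_{B_2}\|\to b_2 .$$
By (a), $\|h\|^2\to\|b\|^2$. Every block costs at most $L$, and $|B_1|+|B_2|\le s$. Hence
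$$2x_1+x_2\le\alpha.\tag{19}$$

By (c), the three variables $(r,Z_W)$, $Z_1$ and $Z_2$ are independent under $\mathsf Q$. Also $Z_2\sim\mathsf N(0,b_2^2)$ under $\mathsf Q$, because $\tilde\Sigma$ has unit diagonal.

Put $V=Z_W+Z_1$. Under $\mathsf P$ we have $r=V+Z_2+w$, where $w$ is a standard Gaussian independent of $(Z_W,Z_1,Z_2)$. By (b), $r$ is independent of $Z_W$ under $\mathsf P$.

The vectors $h_{W\cup B_1}$ and $h_{B_2}$ are orthogonal. The covariance of $(V,Z_2)$ under $\mathsf P$ is therefore $\operatorname{diag}(b)\,K\operatorname{diag}(b)$, for some $K$ with spectrum in $[C_{\min},C_{\max}]$. If $b_j=0$, we choose $K_{jj}=1$ and $K_{12}=0$. We show that $(K,b)$ is feasible in (7).

Let $D_1$ be the relative entropy between the two laws of $(r,Z_W,Z_1)$. With mutual information computed under $\mathsf P$,
$$D_1\ge I(Z_1;r,Z_W)\ge I(Z_1;r\mid Z_W)=I(Z_W,Z_1;r)\ge I(V;r)=F_1/2 .$$
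Property (d), with $B_2$ replaced by the empty set, gives $2D_1\le x_1$. Thus
$$F_1\le x_1.\tag{20}$$

Suppose that $b_2>0$. Under $\mathsf P$, the variable $Z_2/b_2$ has variance $K_{22}$. Its conditional variance is $\lambda_K$ given $V$, and $\lambda_K/(1+\lambda_Kb_2^2)$ given $(V,r)$. The chain rule and convexity give
$$2\,\mathrm{KL}(\mathsf P\|\mathsf Q)\ge2D_1+K_{22}-1-\log\lambda_K+\log(1+\lambda_Kb_2^2),$$
$$2\,\mathrm{KL}(\mathsf P_{Z_W,Z_1,Z_2}\|\mathsf Q_{Z_W,Z_1,Z_2})\ge K_{22}-1-\log\lambda_K .$$
By (d),
$$F_1+F_2\le x_1+x_2.\tag{21}$$
If $b_2=0$, then $F_2=0$, and (21) follows from (20).

Adding (20) and (21) and using (19) gives $2F_1+F_2\le\alpha$. So $\|b\|^2\le R_\gamma$. Together with Section 4.3, this proves Theorem 3.3. ∎

### 7.2 Proof of Corollary 3.4

Write $a=C_{\min}$. Every $\Sigma\in\mathcal W_1$ satisfies
$$\psi_\Sigma(r)\le\max\{1+r,\ (r+1/a)/2\}.$$
The pair design with $\varrho=1-a$ attains this bound asymptotically. By Theorem 3.2, the limit in the corollary is therefore the value (3) for that design.

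The same value is attained by a feasible point of (7) with $K=\operatorname{diag}(a,1)$ and $b_2\ne0$. If $a\ge1/2$, take $b_1=0$ and $b_2^2=e^\alpha-1$. If $a<1/2$, determine $b$ from
$$1+b_2^2=\frac{e^\alpha}{(2-2a)^2},\qquad1+b^{\mathsf T}Kb=\frac{e^\alpha}{2-2a}.$$

Now replace $K_{22}$ by $1-\epsilon$ and $b_2^2$ by $b_2^2/(1-\epsilon)$. The objective increases by at least $\epsilon b_2^2$, while $2F_1+F_2$ increases by only $O(\epsilon^2)$. Multiplying $b$ by $1-O(\epsilon^2)$ restores feasibility. For small $\epsilon$, the net gain is positive. ∎

## Appendix A. Proof of Lemma 5.2

*Sets of the first kind.* Such a set has at most $s/k_0$ components. Specify one vertex in each component. Then explore the set, recording for every neighbor encountered whether it belongs to the set. This takes at most $\Delta s$ bits. There are thus at most $\exp(sL/k_0+O(s))$ such sets.

*Sets of the second kind.* Rescale $u$ so that $\|u\|^2\le s$ and $|(\tilde\Sigma^{\rm w}u)_i|\ge\delta$ on $A$. Then $\|u\|_1\le\sqrt M\,s$.

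Fix a small $\tau>0$. Round each $u_j$, independently and without bias, to one of the two adjacent points of $\tau^{-1}\mathbb Z$. The result $\bar u$ satisfies
$$\mathbb E\|\tau\bar u\|_1\le\tau\sqrt M\,s,\qquad\mathbb E\|\bar u\|^2\le(1+\sqrt M/\tau)\,s .$$

Put $Y=\tilde\Sigma^{\rm w}\bar u$ and $t=\eta/\tau$, and suppose that $t\le\delta/2$. For $i\in A$ we have $|\mathbb EY_i|\ge\delta$. The variable $Y_i-\mathbb EY_i$ is a sum of independent terms bounded by $t$; let $v$ be its variance. The Chebyshev and Berry–Esseen inequalities give
$$\mathbb P(|Y_i|\le t)\le\min\Big(\frac{4v}{\delta^2},\frac{3t}{\sqrt v}\Big)\le\Big(\frac{36t^2}{\delta^2}\Big)^{1/3}.$$
This is at most $\tau$ when $\eta$ is small enough.

Let $A^*=\{i:|Y_i|>t\}$, a set determined by $\bar u$. By Markov's inequality, some rounding satisfies
$$\|\tau\bar u\|_1\le4\tau\sqrt M\,s,\qquad\|\bar u\|^2\le4(1+\sqrt M/\tau)s,\qquad|A\setminus A^*|\le4\tau s .$$
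Since $\|\tilde\Sigma^{\rm w}\|\le(\Delta+2)C_{\max}$, this rounding has $|A^*|\le\|Y\|^2/t^2=O(s)$.

The set $A$ is determined by the integer vector $\tau\bar u$, a subset of $A^*$, and at most $4\tau s$ further indices. At most $\binom{2p+k}k$ integer vectors have $\ell_1$ norm at most $k$. The number of sets of the second kind is therefore at most
$$\exp\big(4\tau(\sqrt M+1)\,sL+O(s)\big).$$
Choose $k_0$ large, then $\tau$ small, and then $\eta\le\delta/k_0$ small. The lemma follows from $sL\asymp n$ and $s=o(n)$. ∎

## Appendix B. Proof of Lemma 5.3

The graph has bounded degree. Hence a connected set of size $k\le k_0$ meets at most a constant number $\Delta'$ of connected sets of the same size, itself included.

List the connected sets of size $k$ as $T_1,T_2,\dots$, in nondecreasing order of $\lambda_T$. Greedy selection finds at least $i/\Delta'$ disjoint sets among the first $i$. Thus $e^{-\ell(T_i)}\le\min(1,\Delta's/i)$. Summing over $i$ and $k$ gives $\sum_Te^{-(1+\delta)\ell(T)}=O(s)$. The sum in the lemma is at most
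$$\prod_T\big(1+e^{-(1+\delta)\ell(T)}\big)\le e^{O(s)}.\qquad∎$$

## Appendix C. Proof of Lemma 5.4

Put $\zeta'=C_{\min}\zeta/2$. Given $W$, start from $g_0=0$ and define
$$A_t=\Big\{i:\ |(\Sigma(u-g_t))_i|>\frac{\zeta'}{\sqrt{Ms}}\Big\},\qquad g_{t+1}=g_t+\frac{(\Sigma(u-g_t))_{W\cap A_t}}{C_{\max}} .$$
Each $g_t$ lies in $\mathbb R^W$. On $W$, the vector $\Sigma(u-g_t)$ equals $\Sigma_{WW}(u^W-g_t)$, and its restriction to $W\setminus A_t$ has norm at most $\zeta'$. Therefore
$$\|g_{t+1}-u^W\|\le\Big(1-\frac{C_{\min}}{C_{\max}}\Big)\|g_t-u^W\|+\frac{\zeta'}{C_{\max}} .$$

The iterates stay bounded, and after a bounded number of steps they are within $\zeta$ of $u^W$. Boundedness gives $|A_t|=O(s)$. The vector $g_{t+1}$ is determined by $g_t$ and by a subset of $A_t$. As $W$ varies, the last iterate therefore takes at most $e^{O(s)}$ values. ∎
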